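# A SHORT POTENTIAL-FUNCTION PROOF OF THE COMPLEXITY OF THE HYBRID PROXIMAL EXTRAGRADIENT PRIMAL BARRIER METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the pointwise and ergodic iteration-complexity bounds of Monteiro, Sicre, and Svaiter for their hybrid proximal extragradient (HPE) primal barrier method. The problem is a solvable monotone variational inequality whose map has a Lipschitz continuous derivative and whose feasible set carries a possibly degenerate self-concordant barrier. The method and its parameters are unchanged, and so are the bounds, apart from misprinted exponents that we correct. A single potential, which decreases at every iteration, replaces both the reduction to large-step HPE theory and the separate count of the two types of iterations. It also shows that the pointwise bound limits the total number of inaccurate iterates in the whole run. The only result quoted without proof is the classical comparison of Hessians on a Dikin ellipsoid.

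**Key words.** monotone variational inequality, self-concordant barrier, proximal extragradient method, potential function, iteration-complexity

**AMS subject classifications.** 90C60, 90C51, 47H05, 47J20, 65K10

## 1. Introduction.

In what follows, $\mathbf E$ is a finite-dimensional real space with inner product $\langle\cdot,\cdot\rangle$ and associated norm $\|\cdot\|$. The variational inequality (VI) given by a monotone map $F$ and a closed convex set $X\subset\mathbf E$ is the inclusion

$$0\in T(x):=F(x)+N_X(x),\tag{1.1}$$

where $N_X$ is the normal cone operator of $X$. We assume that (1.1) has a solution and that $F'$ is Lipschitz continuous.

The hybrid proximal extragradient (HPE) method of Solodov and Svaiter [13] is a proximal point method that tolerates relative errors. Monteiro and Svaiter [8, 9] determined its complexity and used a large-step variant to analyze Newton-type methods for (1.1). Sicre and Svaiter [12] combined an underrelaxed version with primal-dual interior-point steps for complementarity problems.

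For a set $X$ with an $\eta$-self-concordant barrier, Monteiro, Sicre, and Svaiter [7] proposed the HPE interior-point (HPE-IP) method. It solves one linear system per iteration and then makes either a path-following update or an extragradient update. Their main result, [7, Theorem 5.2], combines Theorems 4.7 and 4.8 of that paper with a Phase I procedure. As functions of $\eta$ and two residual tolerances $\bar\rho,\bar\varepsilon$, its pointwise and ergodic bounds have the respective leading terms

$$\max\{\bar\rho^{-1},(\eta+1)^{1/6}\bar\varepsilon^{-2/3}\},\qquad (\eta+1)^{1/6}\max\{\bar\rho^{-2/3},\bar\varepsilon^{-2/3}\}.$$

The proof in [7] identifies the extragradient iterations with a large-step HPE method, imports the rates of that method from [12], and bounds the number of remaining iterations separately. The later analysis by Alves, Pereira, and Svaiter [1] of a related method without barriers is divided in the same way. Anchored methods with better oracle complexity are now available [5, 15]. Under constraints, however, their steps solve auxiliary VIs, and their analyses do not cover the HPE-IP method.

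The present paper proves the result of [7] directly, by means of three simplifications.

1. With $z$ the proximal center, $\nu$ the proximal weight, and $x^*$ a solution, the potential $25\|z-x^*\|^2+2(\sqrt\eta+1)^2/\nu$ decreases under *both* updates. Its decrease controls both residuals, so no HPE complexity theorem is needed.
2. The normal cone certificate is verified on a line segment. This removes the extended-valued dual seminorms, the minimizers of degenerate self-concordant functions, and the limiting argument used in [7, section 2.3 and Appendix A].
3. The two errors of a Newton step are kept apart until the parameters have been updated. The extragradient and Phase I updates then become a single case, and local norms with different $\nu$ never have to be compared.

One logarithm in [7, Theorem 5.2] contains the initial weight $\tilde\nu_0$ where $\tilde\nu_0^{3/2}$ is needed. We prove the corrected statement. It implies the printed one whenever $\bar\varepsilon\le1$ or $\tilde\nu_0\ge1$, and section 5 shows that the printed one can fail otherwise. A further misprint in [7, Theorem 4.7] is noted after Theorem 4.3.

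Several ingredients are known and are reproved here. The Newton estimate and the statement of Lemma 2.1 come from [7], which builds on [10, 11], and the scalar differential inequalities in the proof of that lemma are standard tools of those books. The separation argument in Lemma 4.1(a) goes back to [13, 14]. Lemma 4.2 uses the transportation formula of [3] in the manner of [8], and the convexity argument that produces the exponent $3/2$ is from [8, 9]. Potentials that add a squared radius to an error measure are familiar from trust-region methods [4], and one is used in [6, Appendix A.7] to avoid counting update types for a different algorithm.

Section 2 collects the facts about enlargements and barriers. Section 3 examines one Newton step and the parameter updates. Section 4 describes the HPE-IP method and bounds its complexity. Section 5 adds Phase I and proves the main theorem.

**1.1. Notation.** We write $\log^+t:=\log\max\{t,1\}$ for $t\geq0$, and $\operatorname{dom}h$ for the set where $h$ is finite. The parameters $\sigma,\beta\in(0,1)$ and the tolerances $\bar\rho,\bar\varepsilon>0$ are fixed. Constants hidden in $\mathcal O(\cdot)$ depend only on $\sigma$ and $\beta$.

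## 2. Technical background.

Of the two subsections below, the first recalls the enlargement of an operator and the second proves the one lemma on barriers that we need.

**2.1. Enlargements of monotone operators.** Following [2], the $\varepsilon$-enlargement of a point-to-set operator $S$ is

$$S^\varepsilon(x):=\{v:\ \langle v-w,x-u\rangle\ge-\varepsilon\quad\forall u\in\mathbf E,\ \forall w\in S(u)\}.$$

For $x\in X$, the inclusion $q\in N_X^\varepsilon(x)$ says exactly that $\langle q,u-x\rangle\le\varepsilon$ for all $u\in X$. Hence, if $x\in X$ and $v\in F(x)+N_X^\varepsilon(x)$, then

$$\langle v,x-u\rangle+\varepsilon\ge\langle F(x),x-u\rangle\ge\langle F(u),x-u\rangle\ge\langle w,x-u\rangle\quad\forall u\in X,\ \forall w\in T(u).\tag{2.1}$$

**2.2. Self-concordant barriers.** Let $h$ be a proper closed convex function with open domain, on which it is $C^3$. Define the seminorms $\|w\|_x:=\langle\nabla^2h(x)w,w\rangle^{1/2}$. For $\eta\ge0$, we call $h$ an *$\eta$-self-concordant barrier* for $X$ if $X=\operatorname{cl}(\operatorname{dom}h)$ and

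$$|h'''(x)[w,w,w]|\le2\|w\|_x^3,\qquad|\langle\nabla h(x),w\rangle|\le\sqrt\eta\,\|w\|_x\qquad\forall x\in\operatorname{dom}h,\ \forall w\in\mathbf E.\tag{2.2}$$

The Hessian may be singular. We quote [11, Theorem 2.1.1]: if $x\in\operatorname{dom}h$ and $s:=\|d\|_x<1$, then $x+d\in\operatorname{dom}h$ and

$$(1-s)\|w\|_x\le\|w\|_{x+d}\le(1-s)^{-1}\|w\|_x\qquad\forall w\in\mathbf E.\tag{2.3}$$

LEMMA 2.1. *Let $h$ be an $\eta$-self-concordant barrier for $X$, let $x\in\operatorname{dom}h$ and $s:=\|d\|_x<1/2$, and set*

$$y:=x+d,\quad p:=\nabla h(x)+\nabla^2h(x)d,\quad a:=\frac{s^2}{(1-s)^2},\quad\delta:=\eta+\frac{a(a+\sqrt\eta)}{1-a}.\tag{2.4}$$

*Then:*

(a) $|\langle\nabla h(y)-p,w\rangle|\le a\|w\|_y$ *for all* $w\in\mathbf E$;

(b) $p\in N_X^\delta(y)$.

*Proof.* (a) For $t\in[0,1]$, put $D_t:=\nabla^2h(x+td)-\nabla^2h(x)$ and $\kappa_t:=(1-ts)^{-2}-1$. By (2.3), $|\langle D_tw,w\rangle|\le\kappa_t\|w\|_x^2$ for all $w$, and polarization gives $|\langle D_td,w\rangle|\le\kappa_ts\|w\|_x$. Integrating over $t$ and using (2.3) again, we get

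$$|\langle\nabla h(y)-p,w\rangle|\le\frac{s^2}{1-s}\|w\|_x\le a\|w\|_y.$$

(b) Fix $u\in X$. We must show that $m:=\langle p,u-y\rangle\le\delta$, so assume $m>0$. Let $b:=\|u-y\|_y$ and $\psi(t):=h(y+t(u-y))$, which is finite on $[0,1)$. By (a) and (2.2),

$$m\le\psi'(0)+ab\le(\sqrt\eta+a)b,\tag{2.5}$$

so $b>0$. The first inequality in (2.2) says that $(\psi'')^{-1/2}$ has slope at most $1$ as long as $\psi''>0$. Hence, on $[0,1)$,

$$\psi''(t)\ge\frac{b^2}{(1+tb)^2},\qquad\psi'(t)\ge\psi'(0)+\frac{tb^2}{1+tb}.$$

With $t_0:=a/[(1-a)b]$, this gives $\psi'(t)\ge\psi'(0)+ab\ge m$ for $t_0\le t<1$. For such $t$, the second inequality in (2.2) reads $(-\eta/\psi')'\ge1$. Integration yields $1-t_0\le\eta/m$, which is also trivially true if $t_0\ge1$. Thus $m\le\eta+t_0m\le\delta$ by (2.5). ∎

## 3. The problem and the Newton step.

This section fixes the assumptions and then treats, in two subsections, a Newton step and the update that follows it. For the rest of the paper we impose the conditions of [7]:

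(C.1) $h$ is an $\eta$-self-concordant barrier for the closed convex set $X$;

(C.2) $F$ is differentiable and monotone on $X$;

(C.3) $\|F'(x)-F'(u)\|\le L\|x-u\|$ for all $x,u\in X$, where $L>0$;

(C.4) problem (1.1) has a solution.

A triple $(x,v,\varepsilon)$ with $x\in X$ and $\varepsilon\ge0$ is accepted as an approximate solution under one of two criteria:

$$v\in F(x)+N_X^\varepsilon(x),\qquad\|v\|\le\bar\rho,\qquad\varepsilon\le\bar\varepsilon;\tag{3.1}$$

$$v\in T^\varepsilon(x),\qquad\|v\|\le\bar\rho,\qquad\varepsilon\le\bar\varepsilon.\tag{3.2}$$

**3.1. A Newton step from a centered state.** A *state* is a quadruple $(x,z,\mu,\nu)$ with $x\in\operatorname{dom}h$, $z\in\mathbf E$, and $\mu,\nu>0$. To it we attach

$$G_{\mu,\nu,z}(u):=\mu F(u)+\nabla h(u)+\nu(u-z),\qquad\lambda:=\frac\mu\nu,\qquad M:=\frac{2\nu^{3/2}}\mu,\qquad\gamma:=\max\Big\{\frac LM,4\Big\}.$$

Let $\|w\|_{\nu,x}:=(\|w\|_x^2+\nu\|w\|^2)^{1/2}$, and let $\|\cdot\|_{\nu,x}^*$ be the dual norm. The state is *centered* if

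$$\|G_{\mu,\nu,z}(x)\|_{\nu,x}^*\le\beta/\gamma.$$

This is the condition $x\in\mathcal N_{\mu,\nu,z}(\beta)$ of [7]. The Newton direction $d$ solves

$$(\mu F'(x)+\nabla^2h(x)+\nu I)d=-G_{\mu,\nu,z}(x).\tag{3.3}$$

With $y,p,a,\delta$ as in (2.4), the *Newton triple* of the state is $(y,v,\varepsilon)$, where

$$v:=F(y)+p/\mu,\qquad\varepsilon:=\delta/\mu.$$

We abbreviate $\omega:=\sqrt\eta+1$ and $c:=\sqrt2\,\omega$.

PROPOSITION 3.1. *The Newton triple of a centered state is well defined, with $y\in\operatorname{dom}h$, $v\in F(y)+N_X^\varepsilon(y)$, and $0\le\mu\varepsilon\le\omega^2$. Moreover, $e:=\mu v+\nu(y-z)$ satisfies*

$$\frac{\|e\|}{\sqrt\nu}+a\le\frac{\beta^2}\gamma\le\frac14.\tag{3.4}$$

*Proof.* Monotonicity gives $\langle F'(x)w,w\rangle\ge0$ for all $w$, so (3.3) has a unique solution. Pairing (3.3) with $d$ shows that $\|d\|_{\nu,x}\le\beta/\gamma\le1/4$. The two inclusions now follow from (2.3) and Lemma 2.1(b).

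By (3.3), $e=\mu[F(y)-F(x)-F'(x)d]$, so $\|e\|\le\mu L\|d\|^2/2$ by (C.3). Therefore

$$\frac{\|e\|}{\sqrt\nu}+a\le\frac LM\,\nu\|d\|^2+4\|d\|_x^2\le\gamma\|d\|_{\nu,x}^2\le\frac{\beta^2}\gamma.$$

Finally, $a\le1/4$ gives $0\le\delta\le\eta+(\sqrt\eta+1/4)/3\le\omega^2$. ∎

**3.2. Updating the parameters.** The stepsizes of [7] are

$$\tau_1:=\frac{\beta(1-\beta)}{\gamma(4\omega+c/\sigma)},\qquad\tau_2:=\frac{\beta(1-\beta)}{3\gamma\sqrt{\eta+1}},\qquad\xi:=\frac{\tau_2}{1+\tau_2}.$$

Since $\tau_2\le1/48$ and $\tau_1\le3\tau_2/4$, we have $\tau_1\le\xi\le1/48$. Three rules for choosing $(z^+,\mu^+,\nu^+)$ will occur:

$$\big(z,\ (1+\tau_1)^3\mu,\ (1+\tau_1)^2\nu\big),\quad\text{allowed only if }\sqrt\nu\,\|y-z\|\le c/\sigma;\tag{U1}$$

$$\big(z-\xi\lambda v,\ (1-\xi)^3\mu,\ (1-\xi)^2\nu\big);\tag{U2}$$

$$\big(z,\ (1-3\tau_2)\mu,\ (1-3\tau_2)\nu\big).\tag{U3}$$

PROPOSITION 3.2. *Let $(y,v,\varepsilon)$ be the Newton triple of a centered state. Under each of* (U1)–(U3), *we have $\|G_{\mu^+,\nu^+,z^+}(y)\|_{\nu^+,y}^*\le\beta/\gamma$. Thus $(y,z^+,\mu^+,\nu^+)$ is centered whenever the update leaves $\gamma$ unchanged.*

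*Proof.* With $\theta:=\mu^+/\mu$ and $e^+:=\mu^+v+\nu^+(y-z^+)$, we have the identity

$$G_{\mu^+,\nu^+,z^+}(y)=e^++\theta(\nabla h(y)-p)+(1-\theta)\nabla h(y).$$

The norm $\|\cdot\|_{\nu^+,y}$ dominates both $\sqrt{\nu^+}\|\cdot\|$ and $\|\cdot\|_y$. So Lemma 2.1(a) and (2.2) give

$$\|G_{\mu^+,\nu^+,z^+}(y)\|_{\nu^+,y}^*\le\frac{\|e^+\|}{\sqrt{\nu^+}}+\theta a+|1-\theta|\sqrt\eta.\tag{3.5}$$

Under (U2) and (U3), we have $e^+=(\nu^+/\nu)e$, $\nu^+\le\nu$, and $0\le1-\theta\le3\tau_2$. By (3.4), the right side of (3.5) is at most $\beta^2/\gamma+3\tau_2\sqrt\eta\le\beta/\gamma$.

Under (U1), put $t:=1+\tau_1$, so that $\theta=t^3$ and $e^+=t^3e-\tau_1t^2\nu(y-z)$. By (3.4), the right side of (3.5) is at most

$$t^3\frac{\beta^2}\gamma+(t^3-1)\sqrt\eta+t\tau_1\frac c\sigma\le\frac{\beta^2}\gamma+\tau_1\Big[3\omega+\frac c\sigma+\tau_1\Big(4\omega+\frac c\sigma\Big)\Big]\le\frac\beta\gamma.$$

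The first inequality uses $\beta^2/\gamma+\sqrt\eta\le\omega$ and $t^3-1\le3\tau_1+4\tau_1^2$. The second uses $\tau_1(4\omega+c/\sigma)=\beta(1-\beta)/\gamma\le\omega$. ∎

## 4. The HPE primal barrier method.

The first subsection recalls the method and shows that the potential decreases. The second converts this decrease into complexity bounds.

**4.1. The method and its potential.** In our notation, the HPE-IP method of [7] reads as follows.

> (0) Take a centered state $(x_0,z_0,\mu_0,\nu_0)$ and put $k=1$;
>
> (1) compute the Newton triple $(x_k,v_k,\varepsilon_k)$ of $(x_{k-1},z_{k-1},\mu_{k-1},\nu_{k-1})$;
>
> (2) obtain $(z_k,\mu_k,\nu_k)$ by (U1) if $\sqrt{\nu_{k-1}}\,\|x_k-z_{k-1}\|\le c/\sigma$, and by (U2) otherwise;
>
> (3) increase $k$ by one and return to (1).
>
> **end**

Two observations start the analysis. First, (U1) and (U2) preserve $M$, and with it $\gamma$, $\tau_1$, and $\xi$. By Proposition 3.2, every state is centered and the method is well defined. Second, both residuals are controlled by one length. Put

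$$\lambda_k:=\frac{\mu_{k-1}}{\nu_{k-1}}=\frac{2\sqrt{\nu_{k-1}}}M,\qquad r_k:=\max\Big\{\|x_k-z_{k-1}\|,\ \frac c{\sqrt{\nu_{k-1}}}\Big\}.$$

For every $k\ge1$, Proposition 3.1 gives the inclusion in (3.1) together with

$$\|\lambda_kv_k+x_k-z_{k-1}\|\le\frac1{4\sqrt{\nu_{k-1}}}\le\frac{r_k}4,\tag{4.1}$$

$$\lambda_k\|v_k\|\le\frac54r_k,\qquad\lambda_k\varepsilon_k\le\frac12r_k^2,\qquad\lambda_kr_k\ge\frac{2c}M.\tag{4.2}$$

Let $B$ be the set of iterations that use (U2). Let $x^*$ be a solution of (1.1) nearest to $z_0$, and let $d_0:=\|z_0-x^*\|$. Define

$$g_k(u):=\langle v_k,x_k-u\rangle+\varepsilon_k,\qquad\Phi_k:=25\|z_k-x^*\|^2+\frac{c^2}{\nu_k}.$$

By (2.1), $g_k(x^*)\ge0$.

LEMMA 4.1. *For every $k\ge1$:*

(a) *if $k\in B$, then $\|z_{k-1}-u\|^2-\|z_k-u\|^2\ge2\xi\lambda_kg_k(u)+\xi r_k^2/4$ for all $u\in\mathbf E$;*

(b) $\|z_k-x^*\|\le d_0$ *and* $r_k\le\max\{5d_0,\ c/\sqrt{\nu_{k-1}}\}$;

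(c) $\Phi_{k-1}-\Phi_k\ge\sigma^2\tau_1r_k^2$.

*Proof.* Suppose that $r_k=\|x_k-z_{k-1}\|$, as is the case for $k\in B$. Then $\lambda_k\langle v_k,z_{k-1}-x_k\rangle\ge3r_k^2/4$ by (4.1). Since $\lambda_k\varepsilon_k\le r_k^2/2$, it follows that

$$\lambda_k\langle v_k,z_{k-1}-u\rangle\ge\lambda_kg_k(u)+r_k^2/4\qquad\forall u\in\mathbf E.\tag{4.3}$$

(a) The left side equals $2\xi\lambda_k\langle v_k,z_{k-1}-u\rangle-\xi^2\lambda_k^2\|v_k\|^2$. Apply (4.3), and note that $\xi\lambda_k^2\|v_k\|^2\le r_k^2/4$ by (4.2) and $\xi\le1/48$.

(b) The first bound follows from (a) with $u=x^*$, because $z_k=z_{k-1}$ for $k\notin B$. If $r_k>c/\sqrt{\nu_{k-1}}$, then (4.3) applies with $u=x^*$. It gives $r_k^2/4\le\lambda_k\|v_k\|d_0\le5r_kd_0/4$, that is, $r_k\le5d_0$.

(c) If $k\notin B$, then $z_k=z_{k-1}$ and $c^2/\nu_{k-1}\ge\sigma^2r_k^2$, so the claim follows from $(1+\tau_1)^{-2}\le1-\tau_1$. If $k\in B$, the first term of the potential falls by at least $25\xi r_k^2/4$, by (a). The second rises by

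$$[(1-\xi)^{-2}-1]\,c^2/\nu_{k-1}\le3\xi r_k^2.$$

The net decrease is at least $\xi r_k^2\ge\tau_1r_k^2$. ∎

**4.2. Iteration-complexity analysis.** Let $B_k:=B\cap\{1,\dots,k\}$ and $\Lambda_k:=\sum_{i\in B_k}\lambda_i$. When $B_k\ne\emptyset$, the ergodic triple of [7] is given by

$$(\hat x_k,\hat v_k):=\sum_{i\in B_k}\frac{\lambda_i}{\Lambda_k}(x_i,v_i),\qquad\hat\varepsilon_k:=\sum_{i\in B_k}\frac{\lambda_i}{\Lambda_k}\big[\varepsilon_i+\langle v_i-\hat v_k,x_i-\hat x_k\rangle\big].$$

LEMMA 4.2. *If $B_k\ne\emptyset$, then*

$$\hat v_k\in T^{\hat\varepsilon_k}(\hat x_k),\qquad\|\hat v_k\|\le\frac{2d_0}{\xi\Lambda_k},\qquad0\le\hat\varepsilon_k\le\frac{25d_0^2}{\xi\Lambda_k}.$$

*Proof.* The definitions give

$$\sum_{i\in B_k}\frac{\lambda_i}{\Lambda_k}g_i(u)=\langle\hat v_k,\hat x_k-u\rangle+\hat\varepsilon_k\qquad\forall u\in\mathbf E.$$

By (2.1), this is at least $\langle w,\hat x_k-u\rangle$ whenever $w\in T(u)$. That is the inclusion, and the choice $u=\hat x_k\in X$ gives $\hat\varepsilon_k\ge0$.

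By Lemma 4.1(b), $\|z_i-z_0\|\le2d_0$ for all $i$. This bounds $\xi\Lambda_k\hat v_k=z_0-z_k$. It also gives $\|x_i-z_0\|\le r_i+2d_0\le7d_0$ for $i\in B$, since then $r_i>c/\sqrt{\nu_{i-1}}$. Summing Lemma 4.1(a) over $B_k$ with $u=\hat x_k$, we obtain $2\xi\Lambda_k\hat\varepsilon_k\le\|z_0-\hat x_k\|^2\le49d_0^2$. ∎

The complexity bounds involve a pointwise, an ergodic, and a logarithmic term:

$$\mathcal P(M):=d_0^2\max\Big\{\frac M{\bar\rho},\ (\eta+1)^{1/6}\Big(\frac M{\bar\varepsilon}\Big)^{2/3}\Big\},$$

$$\mathcal E(M):=(\eta+1)^{1/6}\Big(Md_0^2\max\Big\{\frac1{\bar\rho},\frac{d_0}{\bar\varepsilon}\Big\}\Big)^{2/3},$$

$$\ell(M,\nu):=\log^+\max\Big\{\frac{M(\eta+1)}{\nu\bar\rho},\ \frac{M(\eta+1)}{\nu^{3/2}\bar\varepsilon}\Big\}.$$

THEOREM 4.3. *Assume* (C.1)–(C.4), *and run the HPE-IP method from any centered state.*

(a) *The number of indices $k\ge1$ for which $(x_k,v_k,\varepsilon_k)$ violates* (3.1) *is*

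$$\mathcal O\big(1+\gamma\mathcal P(M)+\gamma\sqrt{\eta+1}\,\ell(M,\nu_0)\big).$$

(b) *There is an index*

$$K=\mathcal O\big(1+\gamma\mathcal E(M)+\gamma\sqrt{\eta+1}\,\ell(M,\nu_0)\big)$$

*such that $(x_K,v_K,\varepsilon_K)$ satisfies* (3.1), *or else $(\hat x_k,\hat v_k,\hat\varepsilon_k)$ is defined and satisfies* (3.2) *for every $k\ge K$.*

*Proof.* Note that $1/\tau_1=\mathcal O(\gamma c)$ and $\sqrt{\eta+1}\le c\le2\sqrt{\eta+1}$. Let $j\ge0$ be the first index with $c/\sqrt{\nu_j}<5d_0$, and let $j=\infty$ if there is none.

Consider first $1\le k\le j$. Lemma 4.1(b) gives $r_k=c/\sqrt{\nu_{k-1}}$. Hence all these iterations use (U1), and $\nu_{k-1}\ge\nu_0\exp(\tau_1(k-1))$. Both $\omega^2$ and $c+1/4$ are at most $2(\eta+1)$, the latter because $\sqrt{2\eta}\le2\eta+1/4$. So (4.1) and Proposition 3.1 give

$$\|v_k\|\le\frac{c+1/4}{\lambda_k\sqrt{\nu_{k-1}}}\le\frac{M(\eta+1)}{\nu_{k-1}},\qquad\varepsilon_k\le\frac{\omega^2}{\mu_{k-1}}\le\frac{M(\eta+1)}{\nu_{k-1}^{3/2}}.$$

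Thus (3.1) holds whenever $k_0\le k\le j$, where $k_0:=1+\lceil\ell(M,\nu_0)/\tau_1\rceil$.

If $j$ is finite, then $d_0>0$ and $\Phi_j\le50d_0^2$. Parts (b) and (c) of Lemma 4.1 now yield

$$\sum_{k>j}r_k^2\le\frac{50d_0^2}{\sigma^2\tau_1},\qquad r_k^2\le\max\{25d_0^2,\Phi_{k-1}\}\le50d_0^2\quad\forall k>j.\tag{4.4}$$

(a) By (4.2), $\|v_k\|\le Mr_k^2/c$ and $\varepsilon_k\le Mr_k^3/c$. A violation of (3.1) therefore forces

$$r_k^2>\min\{c\bar\rho/M,\ (c\bar\varepsilon/M)^{2/3}\}.$$

By (4.4), this happens for $\mathcal O(\gamma\mathcal P(M))$ indices $k>j$. Fewer than $k_0$ violations occur with $k\le j$.

(b) If $j\ge k_0$, take $K=k_0$. Otherwise, set

$$W:=25d_0\max\Big\{\frac1{\bar\rho},\frac{d_0}{\bar\varepsilon}\Big\},\qquad n:=\Big\lceil\frac1{\tau_1}\Big(\frac{12Md_0W}{\sigma c}\Big)^{2/3}\Big\rceil,\qquad K:=j+n+1.$$

Then $n=\mathcal O(1+\gamma\mathcal E(M))$, so $K$ has the stated order. The difference $\lambda_{k+1}-\lambda_k$ equals $\tau_1\lambda_k$ for $k\notin B$ and $-\xi\lambda_k$ for $k\in B$. Summing these differences gives

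$$\lambda_K+(\tau_1+\xi)\Lambda_{K-1}=\lambda_1+\tau_1\sum_{k<K}\lambda_k.$$

By (4.2), Jensen's inequality for $t\mapsto t^{-1/2}$, and (4.4), the right side is at least

$$\frac{2c\tau_1}M\sum_{k=j+1}^{j+n}\frac1{r_k}\ge\frac{2c\tau_1n^{3/2}}M\Big(\sum_{k>j}r_k^2\Big)^{-1/2}\ge\frac{\sigma c(\tau_1n)^{3/2}}{4Md_0}\ge3W.$$

As $\tau_1\le\xi$, either $\lambda_K\ge W$ or $\xi\Lambda_{K-1}\ge W$. In the first case, (4.2) and (4.4) give $\|v_K\|\le9d_0/W\le\bar\rho$ and $\varepsilon_K\le25d_0^2/W\le\bar\varepsilon$. In the second, $\xi\Lambda_k\ge W>0$ for all $k\ge K$, and Lemma 4.2 gives (3.2). ∎

In the notation of [7], $M=L/\phi_0$ and $\gamma\le4\lceil\phi_0\rceil$. So Theorem 4.3 contains Theorems 4.7 and 4.8 of that paper, with two misprints corrected. First, the factor $(L/(\phi_0(\eta+1)))^{1/6}$ in [7, (4.20)] should be $(L/(\phi_0\sqrt{\eta+1}))^{1/3}$, in agreement with [7, (4.17) and (5.12)]. Second, the logarithms there are printed with $\nu_0\bar\varepsilon$, whereas the proofs in [7], like ours, give $\nu_0^{3/2}\bar\varepsilon$.

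## 5. Phase I and the main theorem.

It remains to reach a centered state from an arbitrary pair $(\tilde\nu_0,z_0)$. With $\tilde L:=\max\{L,1\}$ and $\tau_0:=\beta(1-\beta)/(4\sqrt{\eta+1})$, the Phase I procedure of [7] is the following.

> (0) Given $\tilde\nu_0>0$ and $z_0\in\mathbf E$, let $\tilde x_0$ solve $\nabla h(\tilde x_0)+\tilde\nu_0(\tilde x_0-z_0)=0$, put
> $$\tilde\mu_0:=\min\Big\{\frac{8\tilde\nu_0^{3/2}}{\tilde L},\ \frac\beta{4\|F(\tilde x_0)\|_{\tilde\nu_0,\tilde x_0}^*}\Big\}$$
> (with $\beta/0=\infty$), and start from the state $(\tilde x_0,z_0,\tilde\mu_0,\tilde\nu_0)$;
>
> (1) if the current state has $M\le\tilde L$, output it as $(x_0,z_0,\mu_0,\nu_0)$ and stop;
>
> (2) otherwise replace $x$ by the Newton point $y$, multiply $\mu$ and $\nu$ by $1-\tau_0$, and return to (1).
>
> **end**

The point $\tilde x_0$ is the minimizer of the closed strongly convex function $h+\tilde\nu_0\|\cdot-z_0\|^2/2$. As in [7], its computation is not counted. The test in step (1) is the test $L/M\ge\min\{L,1\}$ of [7]. Define

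$$\Omega:=8\tilde\nu_0^{3/2}\|F(\tilde x_0)\|_{\tilde\nu_0,\tilde x_0}^*/\tilde L.$$

PROPOSITION 5.1. *Phase I stops at a centered state with $\gamma=4$ and $M\le\tilde L$. The number $N$ of its Newton steps satisfies*

$$\tau_0N\le\log(\tilde\nu_0/\nu_0)\le2\log^+(4\Omega/\beta).$$

*Proof.* The initial value of $M$ is $\tilde M:=\tilde L\max\{1/4,\Omega/\beta\}$. A step is taken only when $M>\tilde L$, and it multiplies $M$ by $\sqrt{1-\tau_0}\ge1/4$. Thus $M\ge\tilde L/4$ and $\gamma=4$ throughout, so step (2) is the update (U3).

The first state is centered because $G_{\tilde\mu_0,\tilde\nu_0,z_0}(\tilde x_0)=\tilde\mu_0F(\tilde x_0)$. By Proposition 3.2, so are all later ones. After $i$ steps,

$$\exp(\tau_0i)\le(1-\tau_0)^{-i}=\tilde\nu_0/\nu=(\tilde M/M)^2\le\max\{1,4\Omega/\beta\}^2.$$

This proves termination and both inequalities. ∎

We can now prove the main result, which corresponds to [7, Theorem 5.2].

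THEOREM 5.2. *Assume* (C.1)–(C.4). *Let $\tilde\nu_0>0$ and $z_0\in\mathbf E$ be arbitrary, and let $d_0$ be the distance from $z_0$ to the solution set of* (1.1). *Run Phase I and then the HPE-IP method from its output. The combined method produces:*

(i) *a triple satisfying* (3.1) *within*

$$\mathcal O\Big(\mathcal P(\tilde L)+\sqrt{\eta+1}\,\big[1+\log^+\Omega+\ell(\tilde L,\tilde\nu_0)\big]\Big)$$

*iterations, and the same bound holds for the total number of iterations that do not produce such a triple;*

(ii) *a triple satisfying* (3.1) *or* (3.2) *within*

$$\mathcal O\Big(\mathcal E(\tilde L)+\sqrt{\eta+1}\,\big[1+\log^+\Omega+\ell(\tilde L,\tilde\nu_0)\big]\Big)$$

*iterations.*

*Proof.* By Proposition 5.1, Phase I takes $\mathcal O(\sqrt{\eta+1}\,(1+\log^+\Omega))$ steps. Its output is centered and satisfies $\gamma=4$, $\mathcal P(M)\le\mathcal P(\tilde L)$, $\mathcal E(M)\le\mathcal E(\tilde L)$, and

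$$\ell(M,\nu_0)\le\ell(\tilde L,\tilde\nu_0)+\tfrac32\log(\tilde\nu_0/\nu_0)\le\ell(\tilde L,\tilde\nu_0)+3\log^+(4\Omega/\beta).$$

Both statements now follow from Theorem 4.3. ∎

These are the bounds (5.12) and (5.13) of [7], except that the last logarithm is printed there with $\tilde\nu_0\bar\varepsilon$ in place of $\tilde\nu_0^{3/2}\bar\varepsilon$. If $\tilde\nu_0\ge1$ or $\bar\varepsilon\le\tilde L(\eta+1)$, then $\ell(\tilde L,\tilde\nu_0)$ is at most $3/2$ times its printed counterpart, and the printed bounds follow as they stand.

In general the correction cannot be avoided. Take $X=[-1,1]$, $h(x)=-\log(1-x^2)$, $\eta=2$, $F=0$, $L=1$, $z_0=0$, and $\bar\rho=\bar\varepsilon=1/\tilde\nu_0$. Then $d_0=\Omega=0$, so the printed bounds are $\mathcal O(1)$. Phase I stops at once and every iteration uses (U1), so no ergodic triple is formed and

$$\varepsilon_k=\tfrac14\tilde\nu_0^{-3/2}(1+\tau_1)^{-3(k-1)}.$$

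As $\tilde\nu_0\to0$, reaching $\varepsilon_k\le\bar\varepsilon$ therefore takes a number of iterations of order $\log(1/\tilde\nu_0)$.
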